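# Comparison-Based Random Forests Match Nearest Neighbors in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a learner who cannot see the data points and may only ask which of two items is closer to a third. A comparison tree routes a query through about $\log n$ such questions, while an exhaustive nearest neighbor search needs at least $n-1$. We prove that, for every log-concave distribution, this saving costs only a constant factor: the points in the leaf of a typical query are as close to it as its true nearest neighbors. The constant does not depend on the dimension, the covariance, the sample size or the leaf size. Consequently, comparison trees attain the pointwise minimax error for Lipschitz regression under each log-concave design. We then study the default forest, with fully grown trees and no subsampling. It interpolates the data, yet its variance decays faster than any power of the effective dimension. For polynomially decaying covariance spectra, it attains the optimal pointwise rate without any tuning.

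## 1 Introduction

Suppose that $n$ labeled items are hidden in a metric space, and that their geometry is accessible only through **triplet comparisons**: is $x$ closer to $u$ than to $v$? The comparison tree (Uhlmann, 1991; Haghiri et al., 2017) picks two items at random, sends every item to the closer of the two, and recurses. Haghiri, Garreau and von Luxburg (2018) built a random forest from such trees. On data with hundreds or thousands of variables, it was competitive with methods that see the coordinates, and it often did best with one point per leaf.

Existing theory does not explain this. Haghiri et al. (2018) prove consistency, without a rate, for a simplified tree whose pivots are not sample points. Their argument needs more than $25^d$ levels to halve the diameter of a cell in $\mathbb R^d$, and they raise the problem of removing this exponential dependence. The search guarantees of Tschopp and Diggavi (2009) and Haghiri et al. (2017) depend on disorder or expansion constants, which typically grow exponentially with the dimension.

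Sharper results exist for trees that use coordinates. Random projection trees adapt to intrinsic dimension, but the bounds lose at least a constant factor in the *exponent* of the rate (Dasgupta and Freund, 2008; Kpotufe, 2009). Mondrian and random tessellation forests attain minimax rates with constants that depend on the dimension (Mourtada et al., 2020; O'Reilly and Tran, 2021). Averaging can make interpolating median forests consistent (Arnould et al., 2023), and high dimension can make simplicial interpolation nearly harmless (Belkin et al., 2018). Neither of these last two arguments applies to comparison trees.

In this paper we analyze the original tree, with pivots drawn from the sample, under a log-concavity assumption that includes the setting of Haghiri et al. (2018). All bounds hold for finite samples, and no constant depends on the dimension. We show that:

- the leaves are constant-factor approximate nearest neighbor sets (Theorem 3.1);
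- the resulting regression estimate is optimal for each design distribution, even among estimators that see the coordinates (Theorem 3.2);
- in high effective dimension, a forest of fully grown trees averages the noise away, although no single tree does (Theorem 3.3).

Section 2 recalls the algorithm. Section 3 states the results and sketches the argument. Complete proofs are in the supplementary material.

## 2 Comparison-Based Random Forests

The input is a sample $(X_1,Y_1),\dots,(X_n,Y_n)$ and a leaf size $1\le n_0\le n$. The root holds the whole sample. A node with at most $n_0$ points is a leaf. Any other node draws two of its points as **pivots** and sends each point, the pivots included, to the child of the closer pivot.

**Unsupervised pivots** are a uniformly random pair. **Supervised pivots**, used for binary labels, are a uniformly random pair with different labels, or a uniformly random pair if the node is pure.

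A query $x$ descends the tree with one comparison per level. We write $D(x)$ for the depth of its leaf and $S(x)$ for the set of sample indices in that leaf.

**For regression**, the pivots are unsupervised and a tree predicts the mean response in $S(x)$. The **forest** averages the predictions of $M$ trees, grown independently on the whole sample. Haghiri et al. (2018) instead pool the contents of the leaves. For $n_0=1$, pooling with multiplicities is the same as averaging.

## 3 Theoretical Analysis

We work in $\mathbb R^d$ with the Euclidean norm $|\cdot|$. The observations are i.i.d. copies of $(X,Y)$, and the query $X$ is independent of the sample and the trees.

**Assumption 3.1.** There are a probability measure $\mu$ with a log-concave density and a constant $K\ge1$ such that the law $P$ of $X$ satisfies $\mu/K\le P\le K\mu$. For supervised pivots, we also require $\mathbb P(X\in\cdot\,,Y=y)\ge\mu/K$ for $y=0,1$.

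This covers all nondegenerate Gaussians, uniform distributions on convex bodies, and densities on the cube that are bounded above and below. **Throughout, $c$ and $C$ denote positive constants that depend only on $K$.** Subscripts indicate any further dependence.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of the covariance $\Sigma$ of $\mu$. For $\theta>0$, set
$$I(\theta)=\frac12\sum_i\log\Big(1+\frac{\lambda_i}{\theta}\Big),\qquad m(\theta)=\sum_i\frac{\lambda_i}{\lambda_i+\theta}.$$
Thus $m(\theta)=-2\theta I'(\theta)$ is the effective dimension at resolution $\theta$. For real $N\ge1$, define $\theta_N$, $r_N$ and $\bar r_N$ by
$$I(\theta_N)=\log(2N),\qquad r_N^2=\theta_N\,m(\theta_N),\qquad \bar r_N^2=\max_{1\le N'\le N}(N'/N)^{1/4}\,r_{N'}^2 .$$
The definition of $r_N$ is a smooth version of reverse water-filling in rate-distortion theory. Two examples are useful.

- If $\Sigma$ is the identity, then $r_N^2=d\,(2N)^{-2/d}$, and $\bar r_N=r_N$ for $d\ge8$.
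- If $\lambda_i=i^{-\alpha}$ with $\alpha>1$, and $d\ge\log N$, then $r_N^2$ and $\bar r_N^2$ are of order $(\log 2N)^{1-\alpha}$, however large $d$ is.

### 3.1 Continuous Comparison Tree

The continuous tree of Haghiri et al. (2018) serves as a tool in our proofs.

**Definition 1 (Continuous comparison tree).** The root is $\mathbb R^d$. Each cell $A$ is cut by the bisector of two fresh independent pivots. In the unsupervised case, both have the law of $X$ given $X\in A$. In the supervised case, they have the laws of $X$ given $X\in A$ and $Y=y$, for $y=0,1$.

Cells are convex, so $\mu_A=\mu(\cdot\mid A)$ is log-concave. The pair of pivots has a density between $K^{-4}$ and $K^4$ with respect to $\mu_A\otimes\mu_A$. We call $\mu(A)$ the *mass* of $A$. Writing $\Sigma_A$ for the covariance of $\mu_A$, we call $\rho_A=(\operatorname{tr}\Sigma_A)^{1/2}$ its *radius*.

### 3.2 Optimality

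Let $R(x)$ be the root mean square distance from $x$ to the sample points in its leaf. Let $R^*(x)$ be the distance from $x$ to its $n_0$-th nearest neighbor in the sample.

**Theorem 3.1 (Leaves are approximate nearest neighbors).** *Under Assumption 3.1, for either pivot rule, for all $d,n,n_0$ and $t\ge1$, and with $N=n/n_0$,*
$$\mathbb P\big(R(X)>t\,R^*(X)\big)\le Ct^{-1/8},\qquad \mathbb P\big(D(X)>C\log(2N)+t\big)\le Ct^{-1/4}.$$
*Moreover,*
$$\mathbb P\big(R(X)>t\,r_N\big)\le Ct^{-1/7},\qquad \mathbb E\,R(X)^2\le C\,\bar r_N^2,\qquad \mathbb E\,\frac1{|S(X)|}\le\frac C{n_0}.$$

The bounds on $R$ are informative when $r_N^2\ll\operatorname{tr}\Sigma$, that is, when nearest neighbors are much closer than random points. The tree finds this scale without knowing anything about $\Sigma$.

For regression, let $Y_i=f(X_i)+\xi_i$. The noise variables are i.i.d., centered, independent of the $X_i$, and have variance $\sigma^2>0$. Below, $\sup_f$ runs over all $L$-Lipschitz functions. Define
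$$\mathcal R(\hat f)=\int\sup_f\,\mathbb E\big(\hat f(x)-f(x)\big)^2\,dP(x),\qquad e_n=\min_{1\le j\le n}\Big(L\,r_{n/j}+\frac\sigma{\sqrt j}\Big).$$

**Theorem 3.2 (Optimality for each design).** *Suppose that Assumption 3.1 holds.*

*(i) A tree whose leaf size attains the minimum in $e_n$ satisfies, for all $t\ge1$,*
$$\int\sup_f\mathbb P\big(|\hat f(x)-f(x)|>t\,e_n\big)\,dP(x)\le Ct^{-1/7}.$$
*For all $n_0$ and $M$, the forest satisfies $\mathcal R(\hat f)\le C\big(L^2\bar r_{n/n_0}^2+\sigma^2/n_0\big)$.*

*(ii) If the noise is Gaussian, then every estimator $\tilde f$, even one that knows $P$ and the coordinates, satisfies at every point $x$*
$$\sup_f\mathbb P\big(|\tilde f(x)-f(x)|\ge c\,e_n\big)\ge1/4 .$$

Optimality here is pointwise: the supremum is inside the integral. We claim no lower bound for the risk with the supremum outside.

### 3.3 Fully Grown Forests

With $n_0=1$, every tree interpolates the data and has risk at least $\sigma^2$, like the 1-nearest neighbor rule. The forest interpolates too, but it behaves differently.

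**Theorem 3.3 (Fully grown forests).** *Suppose that Assumption 3.1 holds. Let $k$ be the number of eigenvalues $\lambda_i\ge\theta_n$, and suppose that $m(\theta_n)\le\Gamma k$. For every $q\ge1$, the regression forest with $n_0=1$ satisfies*
$$\mathcal R(\hat f)\le CL^2\,\bar r_n^2+\sigma^2\Big(\frac1M+\frac{C_{q,\Gamma}}{k^{q}}\Big).$$

For fixed $\mu$ and large $n$, we have $k=d$ and may take $\Gamma=1$. The limiting risk of the infinite forest is therefore at most $C_q\,\sigma^2d^{-q}$ for every $q$.

If $\lambda_i=i^{-\alpha}$ with $\alpha>1$, $d\ge\log n$, and $n$ is large, then $k$ and $m(\theta_n)$ are both of order $\log n$. With $M=\lceil(\log n)^{\alpha-1}\rceil$ trees we obtain
$$\mathcal R(\hat f)\le C_\alpha(L^2+\sigma^2)(\log n)^{1-\alpha}.$$
By Theorem 3.2(ii), this rate is optimal. It is attained by a forest of inconsistent trees, with polylogarithmically many comparisons per query.

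### 3.4 Sketch of the Proof

Let $A_0\supset A_1\supset\cdots$ be the cells of the continuous tree that contain a query $X\sim\mu$. Let $T_h$ be the first $t$ with $\mu(A_t)\le h$. The central step is the following.

**Proposition 3.1 (Radius control).** *For all $h>0$ and $N,s,q\ge1$,*
$$\mathbb P\big(\rho_{A_{T_h}}>s^2r_N\big)\le2hN+C_q\,s^{-q}.$$
*If $N=1$, the term $2hN$ can be omitted.*

We follow the quantity $\ell_A=\operatorname{tr}(\Sigma_A^2)/\operatorname{tr}\Sigma_A$. With constant probability, a cut is balanced and lowers the squared radius by $c\,\ell_A$ on average. This uses the recent variance bound for quadratic forms of log-concave vectors (Letwin, 2026). Since $\ell_A\ge\rho_A^2/d$, it already gives
$$\mathbb E\,\rho_{A_t}^2\le(1-c/d)^t\operatorname{tr}\Sigma .$$
So $O(d)$ levels halve the root mean square radius along the path of a query. Tracking the drop in variance follows Dasgupta and Freund (2008). Treating the cells as a random sequence of log-concave measures is in the spirit of Eldan (2013) and Canal et al. (2019).

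A bound on the depth loses a constant in the exponent of the rate, so we count cells in another way. We add Gaussian noise to the query, and describe its cell by the noisy point together with the list of cuts that separate the two points. The noisy point costs $I(\theta)$ nats, with leading constant exactly one. The list costs only about $m(\theta)$, which is paid for by a constant factor in the radius.

A coupling transfers these bounds to the sample tree. For Theorem 3.3, we show that many of the last cuts have a fair chance of separating the query from any given typical sample point. Two trees therefore rarely return the same neighbor.

## 4 Conclusion and Future Work

On log-concave data, logarithmically many triplet comparisons locate a query as well as an exhaustive search, up to a factor that is independent of the dimension. In high effective dimension, the randomness of the pivots also regularizes a fully grown forest.

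Our constants are large, and we have not tried to optimize them. Three cases remain open: mixtures of log-concave laws, supervised pivots with noiseless labels, and a supervised version of Theorem 3.3.

# Supplementary material

Section A contains the main proofs. Section B contains the lemmas about a single cut, and does not depend on Section A.

We center $\mu$. Since $P\le K\mu$, we may take the query $X$ to have law $\mu$, at the cost of a factor $K$. For a cell $A$, let $x_A$ be the barycenter of $\mu_A$, and put
$$\chi_A^2=\operatorname{tr}(\Sigma_A^2),\qquad \ell_A=\chi_A^2/\rho_A^2,\qquad \|x\|_A=|\Sigma_A^{1/2}x|.$$
A subscript $t$ refers to the cell $A_t$. Let $\mathcal F_t$ be generated by the path down to $A_t$. Given $\mathcal F_t$, the query has law $\mu_{A_t}$. We write $\|\cdot\|_p$ for the $L^p$ norm.

We use the following known facts about a log-concave vector $U\in\mathbb R^j$ with law $\nu$ and covariance $\Sigma_U$. For (F1) and (F2), see Brazitikos et al. (2014).

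- **(F1)** Products and affine images preserve log-concavity. For convex sets, $\nu\big(\frac{B+B'}2\big)\ge\sqrt{\nu(B)\nu(B')}$.
- **(F2)** $\big\||U|\big\|_p\le C_p\big\||U|\big\|_2$ (Borell's lemma).
- **(F3)** If $j=1$ and $U$ has mean $0$ and variance $1$, then its density is at most $1$ and $\mathbb P(U\ge0)\ge1/e$ (Lovász and Vempala, 2007). Hence $\mathbb P(\pm U\ge0.1)>0.26$. By Chebyshev's inequality and unimodality, the density is at least $c$ on $[-0.1,0.1]$.
- **(F4)** For a nonzero polynomial $g$ of degree at most two, $\mathbb P\big(|g(U)|\le\varepsilon\|g(U)\|_2\big)\le C\sqrt\varepsilon$ (Carbery and Wright, 2001).
- **(F5)** The density of $U$ is at most $C^j(\det\Sigma_U)^{-1/2}$. This is the slicing theorem (Klartag and Lehec, 2024).
- **(F6)** $\operatorname{Var}|U-\mathbb EU|^2\le8\operatorname{tr}(\Sigma_U^2)$ (Letwin, 2026, Theorem 1.2). With another absolute constant, this also follows from Bizeul et al. (2026).

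## A Main proofs

### A.1 Number of cells and time spent at each scale

For $0<h\le1$, let $\mathcal T(h)$ be the set of cells all of whose strict ancestors have mass greater than $h$.

**Lemma A.1 (Number of cells).** *We have $\mathbb E|\mathcal T(h)|\le C/h$ and $\mathbb P(T_h>t)\le(1-c)^t/h$. Given a cell $A$ of mass greater than $h$ and a point $z\in A$, the expected number of cells of $\mathcal T(h)$ below $A$ that contain $z$ is at most $C\big(1+\log(\mu(A)/h)\big)$.*

*Proof.* By Lemma B.1, with probability at least $c$ a cut leaves each child with at most $3/4$ of the mass. This gives the last two claims. The cells with mass in $(a/2,a]$ form chains, each of bounded expected length. Their top cells are disjoint, so there are at most $2/a$ chains. Summing over $a=2h,4h,\dots$ gives the first claim. ∎

If $\tau,\tau'$ are stopping times, then $\rho_{\tau'}^2\le\mathbb E\big[|X-x_{A_\tau}|^2\mid\mathcal F_{\tau'}\big]$ on $\{\tau\le\tau'\}$. By Jensen's inequality and (F2),
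$$\mathbb E\big[\rho_{\tau'}^{2p}\mid\mathcal F_\tau\big]\le C_p\,\rho_\tau^{2p}\quad\text{on }\{\tau\le\tau'\}.\tag{1}$$

**Lemma A.2 (Time spent at one scale).** *Let $\theta>0$ and $p\ge1$. There is a random variable $W$ with $\|W\|_p\le C_p\theta m(\theta)$ such that $\rho_t^2\le\mathbb E[W\mid\mathcal F_t]$ whenever $\ell_t\le2\theta$. The number $V$ of times $t$ with $\theta<\ell_t\le2\theta$ satisfies $\|V\|_p\le C_p\,m(\theta)$.*

*Proof.* Let $\Pi$ project onto the eigenvectors of $\Sigma$ with $\lambda_i\ge\theta$, and let $a$ be its rank. By Cauchy–Schwarz,
$$\operatorname{tr}(\Pi\Sigma_t)\le\sqrt a\,\chi_t\le(a\ell_t+\rho_t^2)/2 .$$
Hence $\rho_t^2\le a\ell_t+2\operatorname{tr}(\Pi^\perp\Sigma_t)$, and we can take $W=2a\theta+2|\Pi^\perp X|^2$. Indeed, $\mathbb EW=2\sum_i\min(\lambda_i,\theta)\le4\theta m(\theta)$, and (F2) bounds the higher moments.

For $V$ we use the Garsia–Neveu argument. Let $V_t$ count the visits of $\ell$ to $(\theta,2\theta]$ strictly before time $t$. By Lemma B.1, $\rho_t^2$ is a supermartingale that loses at least $c\theta$ in expectation at each visit. So, at a visit time $t$,
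$$\mathbb E[V-V_t\mid\mathcal F_t]\le\frac{\rho_t^2}{c\theta}\le\frac{\mathbb E[W\mid\mathcal F_t]}{c\theta}.$$
For $p>1$ we have $V^p\le p\sum_t(V_{t+1}^{p-1}-V_t^{p-1})(V-V_t)$. The first factor is $\mathcal F_t$-measurable and vanishes unless $t$ is a visit. Therefore $\mathbb EV^p\le p\,\mathbb E[V^{p-1}W]/(c\theta)$. Apply this with a finite time horizon, use Hölder's inequality, and let the horizon grow. ∎

### A.2 Control of the cell radius

*Proof of Proposition 3.1.* For $N=1$, the claim follows from (1) at the root and $\operatorname{tr}\Sigma\le4r_1^2$ (Lemma B.5).

In general, we may assume that $s$ exceeds a large constant depending on $q$ and $K$. Write $\theta=\theta_N$, and let $\tau$ be the first time with $\ell_t\le s^3\theta$. Summing Lemma A.2 over dyadic scales shows that $\tau<\infty$ almost surely. The same lemma gives $\|\rho_\tau^2\|_q\le C_qs^3r_N^2$. By (1) and Markov's inequality,
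$$\mathbb P\big(\rho_{T_h}>s^2r_N,\ \tau\le T_h\big)\le C_qs^{-q}.$$

It remains to bound $\mathbb P(\tau>T_h)$. If $\lambda_1\le s^3\theta$, then $\tau=0$ and we are done. Otherwise $m:=m(s\theta)\ge1/2$. We will construct an event $G$ with
$$\mathbb P(G^c)\le C_qs^{-q},\qquad\mathbb E\big[\mathbf 1_G/\mu(A_\tau)\big]\le2N.\tag{2}$$
This suffices, because $\tau>T_h$ implies $\mu(A_\tau)\le h$.

**Describing a cell by a noisy query.** Let $\tilde X=X+s\sqrt\theta\,Z$, where $Z$ is an independent standard Gaussian vector. Let $\varphi(\cdot\mid x)$ be the density of $\tilde X$ given $X=x$. Let $\psi$ be the centered Gaussian density with covariance $\Omega=s\Sigma+s^2\theta\,\mathrm{Id}$. For a cell with $\ell_A>s^3\theta$, put
$$\delta_A=s^2\theta/\ell_A<1/s,\qquad \varepsilon_A=\delta_A^{1/(640q)}\le1/2.$$

Given the tree and a point $y$, consider the following random walk from the root. At $A$, it moves to the child on the same side of the cut as $y$ with probability $1-\varepsilon_A$, and to the other child otherwise. It stops at the first cell with $\ell_A\le s^3\theta$. Let $Q(A\mid y)$ be the probability that it stops at $A$. Integrating over $X$ and $\tilde X$ with the tree fixed, and summing over the stopping cells, gives
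$$\mathbb E\left[\frac{Q(A_\tau\mid\tilde X)\,\psi(\tilde X)}{\mu(A_\tau)\,\varphi(\tilde X\mid X)}\right]=\mathbb E\sum_A\int Q(A\mid y)\psi(y)\,dy\le1.\tag{3}$$
Let $G$ be the event that
$$\log\frac{\varphi(\tilde X\mid X)}{\psi(\tilde X)}\le I(s\theta)+\frac m4\log s\qquad\text{and}\qquad-\log Q(A_\tau\mid\tilde X)\le\frac m4\log s .$$
We have $I(\theta)-I(s\theta)=\frac12\int_\theta^{s\theta}m(v)\frac{dv}v\ge\frac m2\log s$. So $Q\psi/\varphi\ge e^{-I(\theta)}=1/(2N)$ on $G$, and (3) gives the second part of (2).

**Cost of the noisy point.** Put $\Xi=X^\top\Omega^{-1}X$. Since $\Omega\succeq s^2\theta\,\mathrm{Id}$,
$$\log\frac{\varphi(\tilde X\mid X)}{\psi(\tilde X)}=I(s\theta)+\frac{\tilde X^\top\Omega^{-1}\tilde X-|Z|^2}2\le I(s\theta)+\frac\Xi2+s\sqrt\theta\,\langle Z,\Omega^{-1}X\rangle .$$
We have $\mathbb E\,\Xi=m/s$, so $\mathbb P(\Xi>m)\le C_qs^{-q}$ by (F2). Given $X$, the last term is a centered Gaussian with variance at most $\Xi$. If $\Xi\le m$, it exceeds $\frac m8\log s$ with probability at most $\exp(-\log^2s/256)$. The first condition in $G$ thus fails with probability at most $C_qs^{-q}$.

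**Cost of the corrections.** Apply Lemma A.2 at the scales $2^js^3\theta$, $j\ge0$. For all $a>0$ and $p\ge1$, this gives
$$\Big\|\sum_{t<\tau}\delta_t^a\Big\|_p\le\sum_{j\ge0}(2^js)^{-a}C_p\,m\le C_{a,p}\,s^{-a}m.\tag{4}$$
Let $b_t$ indicate that the cut of $A_t$ separates $X$ from $\tilde X$, and let $\beta_t=\mathbb P(b_t=1\mid\mathcal F_t,X,Z)$. Call the time $t$ *ordinary* if $\beta_t\le\delta_t^{1/20}$. Then $-\log Q(A_\tau\mid\tilde X)\le2\Lambda_0+\Lambda_1+\Lambda_2$, where
$$\Lambda_0=\sum_{t<\tau}\varepsilon_t,\qquad\Lambda_1=\sum_{t<\tau\text{ ordinary}}b_t\log\frac1{\varepsilon_t},\qquad\Lambda_2=\sum_{t<\tau\text{ not ordinary}}\log\frac1{\varepsilon_t}.$$
Each of the following three bounds fails with probability at most $C_qs^{-q}$.

- $\Lambda_0\le m$. This follows from (4) with $p=640q^2$.
- $\Lambda_2\le m$. Indeed, Lemma B.2 and (4) give $\mathbb E\Lambda_2\le C_q\,\mathbb E\sum_{t<\tau}\delta_t^{q+1}\log(1/\delta_t)\le C_qs^{-q}m$.
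- $16q\Lambda_1\le\Lambda_0+q\log s$. Indeed, at an ordinary time,
$$\mathbb E\big[\varepsilon_t^{-16qb_t}\mid\mathcal F_t,X,Z\big]\le1+\delta_t^{1/40}\le e^{\varepsilon_t}.$$
The partial sums therefore define an exponential supermartingale, and $\mathbb E\,e^{16q\Lambda_1-\Lambda_0}\le1$.

When all three hold, the cost is at most $4m+\frac1{16}\log s$. Since $m\ge1/2$, this is at most $\frac m4\log s$ once $\log s\ge32$. This proves (2). ∎

### A.3 From the continuous tree to the sample

The *type* of an observation is its label in the supervised case. In the unsupervised case there is only one type.

**The coupling.** Draw the continuous tree and, independently, a *provisional* sample of size $n$. Initially all indices are *unused* and the root is *active*. At an active cell, run one step of the algorithm on the points currently lying in it. There are two cases.

- The algorithm selects two unused indices, with different labels in the supervised case. We discard their provisional positions, move them to the pivots of the continuous tree in this cell, and declare them used. Both children become active.
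- Otherwise we keep all current positions in this cell, and let the algorithm finish there on its own.

This produces a sample and a tree with the correct joint law. To see this, reveal only the types, the positions of used points, the discarded positions, and the cell containing each unused point. Given this history, the unused points are independent, each with the law of its type restricted to its cell. The choice of indices depends only on the history and on fresh randomness. The two replacements have the same conditional law as the positions they replace.

The same description therefore holds for the *final* positions of the indices that are unused when a cell $A$ becomes active. Given the continuous tree, the expected number of such indices is at most $Kn\mu(A)$.

**Faulty cells.** Each coupled split *marks* four points: its two pivots and the two discarded positions. Let $o(A)$ count the points of $A$ marked by strict ancestors of $A$. These marks are independent of the subsequent cuts of the continuous tree. By Lemma A.1, grouping the marking cells by dyadic mass,
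$$\mathbb E\sum_{A\in\mathcal T(h)}o(A)\le C\sum_{j\ge0}\frac{j+1}{2^jh}\le\frac Ch.\tag{5}$$

Call $A$ *regular* if it contains at least $n\mu(A)/(2K)$ provisional points of each type and $o(A)\le n\mu(A)/(4K)$. An active regular cell has at least $n\mu(A)/(4K)$ unused points of each type. It selects a used index with probability at most $8K\,o(A)/(n\mu(A))$.

Call an active cell *faulty* if it is irregular or selects a used index. By Chebyshev's inequality, a provisional count in $A$ is too small with probability at most $C/(n\mu(A))$. The query visits $A$ with probability $\mu(A)$. Hence
$$\mathbb P\big(X\text{ visits a faulty cell of }\mathcal T(h)\big)\le\frac Cn\,\mathbb E\sum_{A\in\mathcal T(h)}\big(1+o(A)\big)\le\frac C{nh}.\tag{6}$$

**Lemma A.3 (Location of the leaf).** *Let $N=n/n_0$ and $u\ge4K$. Put $h_0=1/(4KN)$, $h_1=u^2/N$ and $h_2=u/N$.*

*(i) We have $\mathbb P\big(D(X)>T_{h_0}\big)\le C/n_0$ and $\mathbb E\big[1/|S(X)|\big]\le C/n_0$.*

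*(ii) With probability at least $1-C/u$, the cells $A_t$ with $t<T_{h_2}$ are active and regular, $A_{T_{h_2}}$ is active, and every sample point in $A_{T_{h_2}}$ was unused when $A_{T_{h_1}}$ became active.*

*Proof.* (i) The provisional count in $A_{T_{h_0}}$ is conditionally binomial with mean at most $n_0/4$. It exceeds $n_0/2$ with probability at most $4/n_0$. By (5), $\mathbb E\,o(A_{T_{h_0}})\le C$, so $o(A_{T_{h_0}})>n_0/2$ has probability at most $C/n_0$.

Exclude these two events and the event in (6) with $h=h_0$. Then the leaf of $X$ is an active regular cell of $\mathcal T(h_0)$. This gives the bound on the depth, and also
$$\mathbb E\frac1{|S(X)|}\le\frac C{n_0}+\mathbb E\sum_{A\in\mathcal T(h_0)}\mu(A)\frac{4K}{n\mu(A)}\le\frac C{n_0}.$$

(ii) An active regular cell of mass greater than $h_2$ holds more than $n_0$ points. So the first two claims follow from (6); they are trivial if $h_2\ge1$.

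The cells of mass greater than $h_1$ have at most $C/h_1$ pivots in expectation. Given the continuous tree, each of these pivots lies in $A_{T_{h_2}}$ with probability at most $h_2$. A union bound gives $Ch_2/h_1=C/u$. ∎

### A.4 Proof of Theorem 3.1

The bound on $\mathbb E[1/|S(X)|]$ is Lemma A.3(i). Fix $u\ge4K$, and let $A=A_{T_{h_1}}$. Let $\mathcal U$ be the set of indices in $A$ that are unused when $A$ becomes active, with $\mathcal U=\emptyset$ if it never does. By the coupling and (F2),
$$\mathbb E|\mathcal U|\le Cu^2n_0,\qquad\mathbb E\sum_{i\in\mathcal U}\big(|X_i-X|/\rho_A\big)^{100}\le Cu^2n_0 .$$
Put $N'=\max(1,N/u^3)$. With probability at least $1-C/u$, all of the following hold:

- $|\mathcal U|$ and the last sum are at most $u^3n_0$, by Markov's inequality;
- the event of Lemma A.3(ii) occurs, so $S(X)\subset\mathcal U$;
- $|S(X)|\ge n_0/u$, by Lemma A.3(i);
- $\rho_A\le u^{1/25}r_{N'}$, by Proposition 3.1 with $s=u^{1/50}$ and $q=50$.

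The power mean inequality then gives $R(X)\le u^{4/100}\rho_A$. Hence
$$\mathbb P\big(R(X)>u^{1/10}r_{N'}\big)\le C/u.\tag{7}$$

By Lemma B.5, $r_{N'}\le u^6r_N$, so $\mathbb P(R(X)>u^7r_N)\le C/u$. Also $r_{N'}^2\le u^{3/4}\bar r_N^2$. Summing (7) over dyadic $u$ gives
$$\mathbb E\,R(X)^2\le C\bar r_N^2\sum_{u}u^{1/5+3/4-1}\le C\bar r_N^2.$$

By Lemma B.5, for large $u$ the expected number of sample points within $r_N/u$ of $X$ is at most $Cn_0/u$. Thus $\mathbb P(R^*(X)\le r_N/u)\le C/u$, and so $\mathbb P\big(R(X)>u^8R^*(X)\big)\le C/u$.

We turn to the depth. If $n_0\ge u$, then $D(X)\le T_{h_0}$ with probability at least $1-C/u$. If $n_0<u$, we use that every split removes at least one point. On the event above, $D(X)\le T_{h_2}+|\mathcal U|\le T_{h_0}+u^4$. Finally, $\mathbb P\big(T_{h_0}>C\log(2N)+u\big)\le C/u$ by Lemma A.1. ∎

### A.5 Proof of Theorem 3.2

(i) Unsupervised trees are independent of the noise. Given the design and the tree, the bias at $x$ is at most $LR(x)$ for every $f$, and the variance is $\sigma^2/|S(x)|$. Theorem 3.1 and Chebyshev's inequality give both bounds for one tree. Jensen's inequality extends the second to forests.

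(ii) We use Le Cam's two-point method. It suffices to find $f$ with $|f(x)|\ge c\,e_n$ such that the laws of the sample under $f$ and under $0$ are within total variation distance $1/2$.

Let $j$ be the smallest integer in $[1,n]$ with $Lr_{n/j}\ge\sigma/\sqrt j$. If there is none, then $e_n\le2\sigma/\sqrt n$, and the constant $f=\sigma/(2\sqrt n)$ works.

Otherwise put $r=r_{n/j}$, so that $e_n\le2Lr$. Take $f(z)=L(\delta r-|z-x|)_+$ with a small constant $\delta$. By Lemma B.5, the support of $f$ contains at most $C\delta j$ sample points in expectation. If $j=1$, this bounds the total variation by $C\delta$. If $j\ge2$, Lemma B.5 and the minimality of $j$ give
$$Lr\le4Lr_{n/(j-1)}<4\sigma/\sqrt{j-1}.$$
The Kullback–Leibler divergence is then at most $C\delta j\,(L\delta r)^2/\sigma^2\le C\delta^3$, and Pinsker's inequality applies. ∎

### A.6 Proof of Theorem 3.3

By Theorem 3.1, the integrated squared bias is at most $CL^2\bar r_n^2$. The integrated variance is at most $\sigma^2(1/M+\pi)$, where $\pi$ is the probability that two trees on the same sample send $X$ to the same sample point. We prove that $\pi\le Ck^{-q}$.

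In this section, constants may depend on $q$ and $\Gamma$, and we may assume that $k$ is large. An event is *negligible* if its probability is at most $Ck^{-q}$. We couple the second tree as in Section A.3, and set
$$\theta=\theta_n,\quad w=k^{1/24},\quad J=\lfloor k/10\rfloor,\quad h=8^J/n,\quad u=k^q,\quad h_1=u^2/n.$$
Since $2n=e^{I(\theta)}\ge2^{k/2}$, we have $n\ge16^J$. Also $h_1<2^J/n$.

The *window* of $X$ consists of the cells $A_t$ with $T_h\le t<T_h+J$. A cell $A$ is *round* if
$$\mu(A)>2^J/n,\qquad\rho_A^2\le w^2k\theta,\qquad\ell_A\le w^2\theta .$$
A point $x$ is *typical* for $A$ if $\|x-x_A\|_A\le w\chi_A$.

**Most window cells are round.** By Lemma A.1, the expected number of possible values of $A_{T_h+J}$ is at most $C2^J/h$. So this cell has mass at most $2^J/n$ with probability at most $C2^{-J}$.

Let $N=n/16^J$. Keeping only the top $k$ eigenvalues gives
$$0.4\,k\log2\ \ge\ I(\theta)-I(\theta_N)\ \ge\ \frac k2\log\frac2{1+\theta/\theta_N}.$$
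Hence $\theta_N\le7\theta$ and $r_N^2\le7\Gamma k\theta$. Since $hN=2^{-J}$, Proposition 3.1 shows that $\rho_{T_h}^2\le wk\theta$ outside a negligible event.

Condition on such a cell $A_{T_h}$. By (1) and a union bound, it is negligible that $\rho_t^2>w^2k\theta$ somewhere in the window. Next, apply Lemma A.2 to the subtree rooted at $A_{T_h}$, whose effective dimension at a scale $\theta'$ is at most $\rho_{T_h}^2/\theta'$. The number of times $t\ge T_h$ with $\ell_t>w^2\theta$ has $L^p$ norm at most $C_pk/w$, for every $p$.

So, outside a negligible event, at least $J/2$ window cells are round.

**The query and its neighbor are typical.** Let $\mathcal B$ be the set of points that fail to be typical for some cell of mass greater than $h_1$ in their own window. By (F2), $\mathbb E\,\mu(\mathcal B)\le C_pJw^{-p}$ for every $p$. In particular, $X\in\mathcal B$ is negligible.

The set $\mathcal B$ is determined by the cuts of the cells of mass greater than $h_1$. With $\mathcal U$ as in Section A.4, the coupling therefore gives
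$$\mathbb E\,\#\{i\in\mathcal U:X_i\in\mathcal B\}\le K^3u^2\,\mathbb E\,\mu(\mathcal B).$$
Take $p$ large and use Lemma A.3(ii). Outside a negligible event, every round window cell is active and regular, and the point returned by the second tree is unused and typical in each of them.

**Separation in a round cell.** Let $A$ be round, and project $\mu_A$ onto the top $k$ eigenvectors of $\Sigma$. We have $2n=e^{I(\theta)}\le e^{m(\theta)}\prod_{i\le k}(2\lambda_i/\theta)^{1/2}$. By (F5), the projected density is at most
$$n\,C^k(\lambda_1\cdots\lambda_k)^{-1/2}\le(C/\theta)^{k/2}.$$
Gaussians maximize entropy for a given covariance, so the projected covariance has determinant at least $(c\theta)^k$.

Put $j=\lfloor k/2\rfloor$. Since the trace is at most $w^2k\theta$, the $j$ largest eigenvalues have product at most $(3w^2\theta)^j$. The next one is therefore at least $c\theta/w^2$. By interlacing, $\Sigma_A$ has $j+1$ eigenvalues that are at least $c\theta/w^2$.

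Let $x$ be typical for $A$. Apply Lemma B.3 with $H=w^3\sqrt k\,\theta\ge w\chi_A$ and $\varepsilon=w^{-6}$. For $\kappa=c/\sqrt k$, the typical points that the cut separates from $x$ with probability less than $\kappa$ lie within $\|\cdot\|_A$-distance $\varepsilon H$ of a line.

Apply $\Sigma_A^{1/2}$, and project onto a $j$-dimensional subspace that lies in the span of the top $j+1$ eigenvectors and is orthogonal to the image of this line. By (F5), the projected density is at most $(Cw^2/\theta)^j$. The exceptional points land in a ball of volume at most $(C\varepsilon H/\sqrt j)^j$. Their $\mu_A$-measure is thus at most $(C/w)^j\le e^{-k}$.

**Separation by sample pivots.** Consider a round, active, regular window cell for which $X$ is typical. Condition on $X$ and on the history when the cell becomes active. Its unused points are i.i.d., number at least $c2^J$, and make up at least half of its sample points.

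Fix one of them, $X_i$. It is exceptional with probability at most $K^2e^{-k}$. Suppose it is typical and not exceptional. By Hoeffding's inequality for $U$-statistics, at least a fraction $\kappa/2$ of the pairs of other unused points separate $X_i$ from $X$, except with probability $\exp(-c\kappa^22^J)\le e^{-k}$. Pairs of other unused points make up at least a fifth of all pairs in the cell.

Each of the $J$ window cells has at most $K8^J$ unused points in expectation, and $J8^Je^{-k}\le Ck^{-q}$. So, outside a negligible event, in every such cell every typical unused point is separated from $X$ by at least a fraction $\kappa/10$ of all pairs.

**Conclusion.** Condition on the sample, the query and the first tree, and let $X_i$ be the point returned by that tree. The second tree still chooses its pairs uniformly. Let $\pi_t$ be the fraction of pairs that separate $X_i$ from $X$ in the node of depth $t$ on the path of $X$ in the second tree. Then
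$$\mathbf 1\{X_i\text{ lies in the node of depth }t\}\cdot\exp\Big(\sum_{v<t}\pi_v\Big),$$
stopped at the leaf, is a supermartingale. So the probability that the two trees agree and $\sum_t\pi_t\ge a$ is at most $e^{-a}$.

Outside a negligible event, agreement forces $\sum_t\pi_t\ge J\kappa/20\ge c\sqrt k$. Therefore $\pi\le Ck^{-q}+Ce^{-c\sqrt k}$. ∎

## B Auxiliary results

In Sections B.1–B.3 we fix a cell $A$ and write $\rho,\chi,\ell$ for $\rho_A,\chi_A,\ell_A$. We choose coordinates so that $x_A=0$ and $\Sigma_A=\operatorname{diag}(a_1,\dots,a_d)$, with $a_1$ largest. At the cost of a factor $K^4$ in probabilities, we take the pivots $U,V$ to be independent with law $\mu_A$.

### B.1 Good cuts

**Lemma B.1 (A cut is good with constant probability).** *With probability at least $c$, both children $A',A''$ have at least a quarter of the mass of $A$, and*
$$\mu_A(A')\rho_{A'}^2+\mu_A(A'')\rho_{A''}^2\le\rho^2-c\,\ell .$$
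*In particular, $\mathbb E[\rho_{t+1}^2\mid\mathcal F_t]\le\rho_t^2-c\,\ell_t$.*

*Proof.* The cut is the hyperplane $\langle x,U-V\rangle=b$, where $b=(|U|^2-|V|^2)/2$. Under $\mu_A$, the form $\langle x,U-V\rangle$ has standard deviation $\zeta=\|U-V\|_A$. We first show that
$$\mathbb P\big(\zeta\ge c\chi,\ |b|\le\zeta/10\big)\ge c.\tag{8}$$
Let $\eta\le1/3$ be a small absolute constant, fixed in Case I.

*Case I: $a_1^2\ge(1-\eta)\chi^2$.* By (F3), with probability at least an absolute constant $c_1$, both $U_1/\sqrt{a_1}$ and $-V_1/\sqrt{a_1}$ lie in $[0.02,0.05]$. Then $\zeta\ge\sqrt{a_1}\,|U_1-V_1|\ge a_1/25$ and $|U_1^2-V_1^2|/2\le\zeta/20$.

By (F6), the contribution of the other coordinates to $b$ has second moment at most $4\eta\chi^2\le6\eta a_1^2$. For small $\eta$, it exceeds $a_1/500$ in absolute value with probability at most $c_1/2$. This gives (8).

*Case II: $a_1^2<(1-\eta)\chi^2$.* The indices can be split into two groups, each with $\sum a_i^2\ge\eta\chi^2$. The vector $\Sigma_A^{1/2}(U-V)$ has covariance $2\Sigma_A^2$, so Lemma B.4 gives $\mathbb P(\zeta\le10\varepsilon\chi)\le C\varepsilon^2/\eta$.

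By (F6), $|U|^2$ lies with probability at least $3/4$ in a fixed interval of length $C\chi$. Cut this interval into pieces of length $\varepsilon\chi$. By Cauchy–Schwarz, $|U|^2$ and $|V|^2$ fall in the same piece with probability at least $c\varepsilon$. So $\mathbb P(|b|\le\varepsilon\chi)\ge c\varepsilon$, and a small constant $\varepsilon$ gives (8).

*Conclusion.* By Markov's inequality, we may add the condition $|U-V|^2\le C\rho^2$ to (8). On this event, (F3) shows that each side has mass at least $1/4$ under $\mu_A$.

The form $\langle x,U-V\rangle/\zeta$ has density at most $1$, so its conditional means on the two sides differ by at least $1/2$. The decrease in squared radius is therefore
$$\mu_A(A')\mu_A(A'')\,|x_{A'}-x_{A''}|^2\ \ge\ \frac{c\,\zeta^2}{|U-V|^2}\ \ge\ c\,\ell.$$
The decrease is never negative, which gives the last claim. ∎

### B.2 Bad cuts

A cut is bad if it separates the query from its noisy copy.

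**Lemma B.2 (Bad cuts are rare).** *Let $0<\delta\le1$, and let $\beta(x,z)$ be the probability that the cut separates $x$ from $x+\sqrt{\delta\ell}\,z$. If $X\sim\mu_A$ and $Z$ is an independent standard Gaussian vector, then for all $q\ge1$,*
$$\mathbb P\big(\beta(X,Z)>\delta^{1/20}\big)\le C_q\,\delta^q .$$

*Proof.* We may assume that $\delta$ is small in terms of $q$ and $K$. Let $v(x)$ be the standard deviation of $|x-U|^2$. Suppose that
$$v(x)\ge\delta^{1/8}\chi\qquad\text{and}\qquad\|z\|_A^2\le\delta^{-1/4}\rho^2.\tag{9}$$
Separation requires
$$\big||x-U|^2-|x-V|^2\big|\le2\sqrt{\delta\ell}\,|\langle z,U-V\rangle|.$$
The right side has second moment at most $8\delta^{3/4}\chi^2$, so it exceeds $\delta^{1/4}\chi$ with probability at most $8\delta^{1/4}$. By (F4), the left side is at most $\delta^{1/4}\chi$ with probability at most $C\delta^{1/16}$. Thus (9) implies $\beta(x,z)\le\delta^{1/20}$.

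By (F2), the second condition in (9) fails for $Z$ with probability at most $C_q\delta^q$. It remains to bound the measure of $E=\{x:v(x)<\delta^{1/8}\chi\}$.

**A lower bound at every point.** We claim that $v(x)\ge a_1/2000$ for all $x$. Let $F(y)=|x-y|^2$, and let $\bar F$ be its mean under $\mu_A$. By (F3) and Chebyshev's inequality, the convex sets
$$B_\pm=\{y:F(y)\le\bar F+10v(x),\ \pm y_1\ge\sqrt{a_1}/10\}$$
have measure at least $1/4$. By (F1), so does $(B_++B_-)/2$. By the parallelogram law, $F\le\bar F+10v(x)-a_1/100$ on this set. It must meet $\{F\ge\bar F-10v(x)\}$, which has measure at least $0.99$. The claim follows.

**The set $E$ is small.** Suppose that $x_0\in E$. Then $a_1\le2000\,\delta^{1/8}\chi$. Put $j=\lceil8q\rceil$. For small $\delta$ we have $a_1^2\le\chi^2/(2j)$, so a greedy choice gives $j$ disjoint groups of indices, each with $\sum a_i^2\ge\chi^2/(2j)$.

The standard deviation of $|x-U|^2-|x_0-U|^2$ is $2\|x-x_0\|_A$. Hence every $x\in E$ satisfies $\|x-x_0\|_A\le\delta^{1/8}\chi$. Lemma B.4, applied to $\Sigma_A^{1/2}X$, gives $\mu_A(E)\le(C\delta^{1/8})^j\le C_q\delta^q$. ∎

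### B.3 Separating cuts

**Lemma B.3 (Points that are hard to separate lie near a line).** *Let $H\ge\chi$, $\|x\|_A\le H$ and $0<\varepsilon<1$. Consider the points $x'$ with $\|x'\|_A\le H$ that the cut separates from $x$ with probability at most $c\varepsilon^2$. They all lie within $\|\cdot\|_A$-distance $\varepsilon H$ of a single line.*

*Proof.* Suppose not, and put $x_0=x$. Then there are two such points $x_1,x_2$, with $x_1$ at distance more than $\varepsilon H$ from $x_0$, and $x_2$ at distance more than $\varepsilon H$ from the line through $x_0$ and $x_1$.

Let $F_i=|x_i-U|^2$. By (F6), each $F_i$ has standard deviation at most $5H$. The vector $\Phi=(F_1-F_0,F_2-F_0)$ is affine in $U$, and its covariance has determinant at least $(2\varepsilon H)^4$. By (F5), its density is at most $C/(\varepsilon H)^2$.

The ranks $G_i=\mathbb P\big(|x_i-V|^2<F_i\mid U\big)$ are uniform on $[0,1]$. Moreover, $\mathbb E|G_i-G_0|$ is at most the probability that the cut separates $x_i$ from $x_0$.

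Divide $[0,1]$ into $B$ equal bins, and suppose that $c\varepsilon^2\le1/(400B)$. With probability $9/10$, the rank $G_0$ is at least $1/(20B)$ away from the ends of its bin. By Markov's inequality, all three ranks then share a bin with probability at least $4/5$. With probability at least $0.97$, every $F_i$ is within $50H$ of its mean.

For each $i$, the bins divide this range of $F_i$ into $B$ intervals of total length $100H$. For all but a tenth of the bins, all three intervals have length at most $3000H/B$. So, with probability more than $1/2$, the vector $\Phi$ lies in a fixed union of at most $B$ squares of side $6000H/B$.

The density bound gives $1/2\le C/(\varepsilon^2B)$. This is false for $B=\lceil C'/\varepsilon^2\rceil$ with $C'$ large. Choosing $c$ small enough makes this value of $B$ admissible. ∎

### B.4 Technical results

**Lemma B.4 (Small balls).** *Let $U$ be log-concave with diagonal covariance. Take $j$ disjoint nonempty groups of coordinates, with total variances $v_1,\dots,v_j$. For all $x$ and $r>0$,*
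$$\mathbb P(|U-x|\le r)\le\prod_{i=1}^j\frac{Cr}{\sqrt{j\,v_i}}.$$

*Proof.* Let $\Psi:\mathbb R^d\to\mathbb R^j$ sum the coordinates of each group with independent random signs. Since $\mathbb E|\Psi y|^2\le|y|^2$, Markov's inequality gives
$$\mathbb P(|U-x|\le r)\le2\,\mathbb P\big(|\Psi U-\Psi x|\le\sqrt2\,r\big).$$
For every choice of signs, $\Psi U$ is log-concave with covariance $\operatorname{diag}(v_1,\dots,v_j)$. Now use (F5) and the bound $(Cr/\sqrt j)^j$ on the volume of the ball. ∎

**Lemma B.5 (Properties of $r_N$).** *We have $\operatorname{tr}\Sigma\le4r_1^2$, and $r_N\le r_{N'}\le(N/N')^2r_N$ for $1\le N'\le N$. For $\delta\le c$, every ball of radius $\delta r_N$ has $\mu$-measure at most $C\delta/N$.*

*Proof.* Since $I(\theta_1)=\log2$, every $\lambda_i$ is at most $3\theta_1$. This gives the first claim.

Next, $m(\theta_N)\ge1/2$ for all $N\ge1$. This is clear if $\lambda_1\ge\theta_N$, and otherwise $m(\theta_N)\ge I(\theta_N)\ge\log2$. Hence
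$$\log(N/N')=I(\theta_N)-I(\theta_{N'})\ge\tfrac14\log(\theta_{N'}/\theta_N).$$
The second claim follows, because $m(\theta)$ decreases and $\theta m(\theta)$ increases in $\theta$.

For the last claim, put $\theta=\theta_N$. Let each $\lambda_i\ge\theta$ form its own group. Gather the other eigenvalues into groups with sums in $[\theta,2\theta)$, leaving a remainder of total less than $\theta$. Let $v_1,\dots,v_j$ be the sums of the groups. We have $j\ge1$, because $\operatorname{tr}\Sigma\ge2\theta I(\theta)>\theta$. Also,
$$m(\theta)\le3j,\qquad\log(2N)=I(\theta)\le\frac12\sum_{i\le j}\log\frac{v_i}\theta+2j .$$
By Lemma B.4, a ball of radius $\delta r_N$ has measure at most $(C\delta)^j/(2N)$. This is at most $C\delta/N$ when $C\delta\le1$. ∎
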